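\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\fam}{\mathcal A}
\newcommand{\npg}{\mathcal A_{\mathrm{npg}}}
\newcommand{\adv}{\mathcal A_{\mathrm{adv}}}
\newcommand{\loc}{\mathcal A_{\mathrm{loc}}}
\newcommand{\down}{\mathcal A_{\mathrm{down}}}
\newcommand{\univ}{\mathcal A_{\mathrm{univ}}}

\title{Tight Horizon Lower Bounds for Policy Optimization Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the regret of policy optimization grows with the horizon $H$ in episodic Markov decision processes with adversarial rewards and full information. Our adversary for natural policy gradient applies the looping and straight-line primitives of Gravin, Peres and Sivan at many layers of one process, and arranges for the costs to add up. For $T$ episodes and $A\ge3$ actions, we show that optimally tuned natural policy gradient has asymptotic regret exactly $\frac{H(H+1)}{2}\sqrt{\frac{T\ln A}{2}}$, and that no per-state rule driven by advantages improves the order $H^2$. We then take up a question of Schlisselberg, Cohen and Mansour: can an algorithm whose policy at each layer depends only on what lies downstream attain the minimax regret $\widetilde O(H\sqrt T)$? For deterministic algorithms, the usual kind in policy optimization, the answer is no. They suffer $\Omega(H^{3/2}\sqrt T)$ with just two actions and four states per layer, and this is tight. Private randomness does help: when transitions are deterministic, it brings the regret down to $\widetilde O(H\sqrt T)$.
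\end{abstract}

\section{Introduction}
This paper proves sharp regret lower bounds for several families of policy optimization algorithms. The setting is a Markov decision process (MDP) with $H$ disjoint layers, at most $S$ states per layer, $A\ge2$ actions and a start state $s_1$. A kernel $P_h$ governs the transitions from layer $h$ to layer $h+1$. In each episode $t=1,\dots,T$ the \emph{learner} picks a policy $\pi_t$, that is, a distribution $\pi_t(\cdot|s)$ over actions for every state $s$. The \emph{adversary} picks rewards $r_t(s,a)\in[0,1]$, and all of them are then revealed. Let $V^\pi_t(s)$ be the expected reward that policy $\pi$ collects from $s$ onwards under $r_t$. The \emph{regret} of the learner is
\[
\max_\pi\sum_{t=1}^T V_t^{\pi}(s_1)-\sum_{t=1}^T V_t^{\pi_t}(s_1).
\]
We write $V_t=V_t^{\pi_t}$ and $Q_t(s,a)=r_t(s,a)+\E_{s'\sim P_h(\cdot|s,a)}V_t(s')$, with $V_t=0$ after layer $H$. The difference $Q_t(s,a)-V_t(s)$ is the \emph{advantage} of action $a$. In layer $h$ all values lie in $[0,m_h]$, where $m_h=H-h+1$.

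\paragraph{Main contribution.} Gravin, Peres and Sivan~\cite{GPS} showed that two elementary gain patterns, a loop followed by a straight line, make the textbook analysis of multiplicative weights tight. Policy optimization runs one such learner at every state. We show how to attack $\Omega(H)$ of these learners along a single trajectory, even though the gains of each one are produced by the learners after it. This gives the optimal power of $H$ for each family defined below.

\paragraph{Natural policy gradient.} The basic policy optimization method is natural policy gradient (NPG)~\cite{Kakade,EKM,AKLM}. At a state $s$ of layer $h$ it plays
\[
\pi_t(a|s)\propto\exp\Big(\eta_h\sum_{u<t}Q_u(s,a)\Big).
\]
Its analysis rests on the performance difference identity~\cite{KL}: for every policy $\pi$,
\begin{equation}\label{eq:pdl}
\sum_{t}\big(V^\pi_t(s_1)-V_t(s_1)\big)=\sum_{h=1}^H\E_{(s_h,a_h)\sim\pi}\Big[\sum_t\big(Q_t(s_h,a_h)-V_t(s_h)\big)\Big].
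\end{equation}
We call the inner sum the \emph{local regret} at $s_h$ against $a_h$. For NPG it is at most $\frac{\ln A}{\eta_h}+\frac{\eta_hm_h^2T}{8}$~\cite[Theorem 2.2]{CBL}. Tuning each $\eta_h$ and summing over layers bounds the regret by
\begin{equation}\label{eq:upper}
\frac{H(H+1)}{2}\sqrt{\frac{T\ln A}{2}}.
\end{equation}

\paragraph{Families of algorithms.} Except in Section~\ref{sec:random}, algorithms are \emph{deterministic}: the policy $\pi_t$ may be stochastic, but it is a function of the data. Every algorithm may depend on $H,S,A,T$. We consider five families.
\begin{enumerate}[itemsep=0pt]
\item $\npg$: NPG with any positive rates $\eta_1,\dots,\eta_H$.
\item $\adv$: $\pi_t(\cdot|s)$ is any function of $s$ and of the past advantage vectors at $s$.
\item $\loc$: $\pi_t(\cdot|s)$ is any function of $s$ and of the past vectors $Q_u(s,\cdot)$.
\item $\down$: the policy in layer $h$ is any function of the kernels $P_h,P_{h+1},\dots$ and of the past rewards of \emph{all} layers. We call these algorithms \emph{downstream-dependent}.
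\item $\univ$: $\pi_t$ is any function of all kernels and all past rewards.
\end{enumerate}
We have $\npg\subseteq\adv\subseteq\loc\subseteq\down\subseteq\univ$. The second and third families cover the black-box reductions of~\cite{JMS}. The fourth also allows bonuses, regularized values, adaptive state-dependent rates, and anything else computed by backward induction.

\paragraph{Minimax regret, and notation.} For a family $\fam$, let $R(\fam)$ be the infimum over algorithms in $\fam$ of the worst-case regret. The worst case is over all MDPs with parameters $H,S,A$ and all reward sequences of length $T$. Our adversaries toss coins and look at $\pi_t$. Against a deterministic algorithm, each outcome of the coins determines one MDP and one reward sequence. A lower bound on the expected regret therefore gives a fixed instance with at least that regret.

\paragraph{Goal.} We want the dependence of $R(\fam)$ on $H$ for the first four families, together with explicit adversaries that force it.

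\paragraph{What is known, and what to expect?} Optimizing over occupancy measures gives $R(\univ)=O(H\sqrt{T\ln(SA)})$~\cite{ZN}, about a factor $H$ below~\eqref{eq:upper}. One might blame the analysis. The bound~\eqref{eq:upper} supposes that the $Q$-values swing across their whole range in every layer, although each layer averages the values of the next.

Schlisselberg, Cohen and Mansour~\cite{SCM} recently reached $\widetilde O(H^{3/2}\sqrt T)$ with a variance-aware form of policy optimization. They pose the problem of designing a downstream-dependent policy optimization algorithm with regret $\widetilde O(H\sqrt T)$ for known dynamics and full information. Their reduction would turn such an algorithm into one with the optimal leading term for unknown dynamics. They identify two obstacles: a logarithmic dependence on $S$ appears to be needed, and so does something more adaptive than one shared learning rate. We show that allowing both is not enough. Our definition of $\down$ reads downstream dependence broadly, since it hides only the earlier kernels. Remark~\ref{rem:rewards} treats the reading that hides the earlier rewards instead.

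\subsection{Main Results}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item For fixed $H\ge1$ and $S,A\ge3$, we have $R(\npg)\sim\frac{H(H+1)}{2}\sqrt{\frac{T\ln A}{2}}$ as $T\to\infty$ (Theorem~\ref{thm:npg}).
\item For $H\ge2$ and $S\ge HA$, we have $R(\adv)=\Theta\big(\min\{HT,\,H^2\sqrt{T\ln A}\}\big)$ (Theorem~\ref{thm:adv}).
\item For $H\ge6$, $S\ge A^2$ and $T\ge H^3\log_2A$, both $R(\loc)$ and $R(\down)$ are $\Theta\big(H^{3/2}\sqrt{T\ln A}\big)$ (Theorem~\ref{thm:down}).
\item If the transitions are deterministic, a downstream-dependent algorithm with private randomness has expected regret $O\big(H\log(2H)\sqrt{T\ln(SA)}\big)$ (Theorem~\ref{thm:random}).
\end{enumerate}
In the first three results the contribution is the lower bound. The third answers the question of~\cite{SCM} in the negative for every deterministic algorithm. Its hard instances have deterministic transitions, so the fourth result shows that they cannot be made to work against private randomness. We do not resolve the remaining case, that of privately randomized algorithms on MDPs with stochastic transitions.

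\subsection{Adversarial primitives and how they stack}
\paragraph{The looping and straight-line primitives.} Both come from~\cite{GPS}, and we use them against $\npg$. A \emph{loop} pays two actions in turn. Neither gets ahead, but a learner that chases the last winner loses a little each time. A \emph{straight line} keeps paying one action, which makes it the leader. Against an arbitrary update rule the alternation would be predictable, so there we instead toss slightly biased coins to decide who is paid, and use the two names by analogy.

\paragraph{Refunds.} In an MDP the two primitives do not suffice. If the learner loses value at a state $s$, then the action leading to $s$ looks worse one layer earlier. The learner starts to avoid $s$, and its local regret against that action turns negative. The terms of~\eqref{eq:pdl} then cancel. Our third primitive prevents this. A \emph{refund} is a reward placed just before $s$ and equal to what the learner is about to lose at $s$. Earlier layers now have no reason to avoid $s$. The comparator collects the refund without suffering the loss.

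\paragraph{The three adversaries.}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Against $\npg$, all layers loop at once with the largest possible swings, the losses are refunded, and then all layers go straight.
\item Against $\adv$, all layers loop at once with random signs. The signs are correlated across layers to keep the values bounded, in a way that no single layer can detect.
\item Against $\down$, the layers take turns, starting from the last. Each loops for $\Theta(T/H)$ episodes and goes straight from then on. The straight lines in later layers pass swings of order $H$ undamped to the layer whose turn it is. Each of the $\Theta(H)$ turns costs order $H\sqrt{T/H}$.
\end{enumerate}

\subsection{Motivation and discussion}
The results attach a price to two common design choices.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Replacing $Q$-values by advantages is usually regarded as harmless. In the worst case it costs a factor $\sqrt H$, whatever update rule follows.
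\item Computing the policy backwards, with no forward pass, keeps the values of a layer free of estimation errors in earlier kernels. This is useful when the dynamics are unknown~\cite{TCS,SCM}. For deterministic algorithms it costs another factor $\sqrt H$.
\end{enumerate}

\paragraph{Related Work.} \textit{Classic works:} Even-Dar, Kakade and Mansour~\cite{EKM} introduced the use of one experts algorithm per state. The term~\eqref{eq:upper} appears, up to constants, in the episodic analyses of Cai et al.~\cite{CYJW} and Shani et al.~\cite{SERM}. The case $H=1$ of Theorem~\ref{thm:npg} is, for even $A$, the fixed-rate result of~\cite{GPS}, and our proof follows their plan. Hiding a good action behind a slightly biased coin is a standard device~\cite{ACFS}, and so is repeating it in independent blocks of time. The update in Appendix~\ref{app:prod} is Prod~\cite{CMS}. Theorem~\ref{thm:random} uses the perturbed leader of Kalai and Vempala~\cite{KV} and their method of analysis, with a different scale of noise in each layer.

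\textit{Recent works:} Jonckheere, Mignacco and Stoltz~\cite{JMS} show that any good experts algorithm, fed either advantages or $Q$-values, gives a bound of the order~\eqref{eq:upper}. Theorem~\ref{thm:adv} shows that their bound is optimal for advantages. The closest work to ours is~\cite{SCM}, discussed above. Levy, Rosenberg, Cohen and Mansour~\cite{LRCM} give a model-free self-normalized method, and prove a lower bound for a class of local algorithms on MDPs with two sinks. They also show that a model-based learner can save a factor $\sqrt H$ there. In contrast, Theorem~\ref{thm:down} applies to learners that know the whole downstream model and see every reward. Under bandit feedback, Li and Tsuchiya improve the horizon dependence of policy optimization with regularized $Q$-functions~\cite{LT1}, and attain the minimax rate for unknown transitions with occupancy measures~\cite{LT2}. Wu et al.~\cite{WYZ} study the horizon dependence for stochastic rewards, a setting that our lower bounds do not address.

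\section{Natural policy gradient}
Fix $H\ge1$ and $S,A\ge3$, and let $T\to\infty$. We first record an exact expression for the local regret. Suppose that multiplicative weights with rate $\eta$ plays $p_t$ and receives gain vectors $q_t$. Put
\[
\delta_t=\frac1\eta\ln\sum_ap_t(a)e^{\eta q_t(a)}-\langle p_t,q_t\rangle,
\]
which is nonnegative by Jensen's inequality. Taking logarithms in the update gives, for every action $c$,
\begin{equation}\label{eq:identity}
q_t(c)-\langle p_t,q_t\rangle=\delta_t+\frac1\eta\ln\frac{p_{t+1}(c)}{p_t(c)}.
\end{equation}

\paragraph{The range of the learning rates.} By~\eqref{eq:upper}, we need only consider rates whose worst-case regret is $O(\sqrt T)$. All such rates satisfy $\eta_h=\Theta(T^{-1/2})$. To see this, take one state per layer and pay rewards only in layer $h$. This is the experts problem with rate $\eta=\eta_h$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
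\item Always pay $1$ to action $1$ alone. Its probability is at most $e/(e+2)$ in the first $\lceil1/\eta\rceil$ episodes, so the regret is at least $\frac13\min\{T,1/\eta\}$. Hence $\eta=\Omega(T^{-1/2})$.
\item Pay $1$ alternately to action $1$ and to all the other actions. Each pair of episodes adds $\frac{(A-1)(e^\eta-1)}{A(e^\eta+A-1)}$ to the regret. This is increasing in $\eta$ and of order $\eta$ near zero. Hence $\eta=O(T^{-1/2})$.
\end{enumerate}

\paragraph{Structure of the adversary.} A \emph{rail} is a chain of states, one per layer up to layer $H$, in which every action leads to the next state of the chain. At a state of a rail all actions will have the same reward. Our MDP has two rails and a \emph{spine} $x_1=s_1,x_2,\dots,x_H$. At $x_h$, action $1$ enters rail $1$, action $2$ enters rail $2$, and the \emph{continuing} actions $3,\dots,A$ lead to $x_{h+1}$. To \emph{pay rail $i$} means to give reward $1$ at all its states and to action $i$ at every $x_h$. Thus $Q_t(x_h,i)=m_h$ when rail $i$ is paid. Throughout the paper, rewards that are not mentioned are $0$.

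Let $\ell=\lceil T^{3/4}\rceil$ and $N=\lfloor(T-(H+2)\ell)/2\rfloor$. The adversary has three phases.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{Preparation.} For $\ell$ episodes, pay both rails.
\item \textbf{Loop.} Repeat $N$ times: pay rail $1$ in one episode and rail $2$ in the next. In both episodes give the continuing actions at $x_h$ the reward $m_h/2-V_t(x_{h+1})$.
\item \textbf{Straight line.} In the remaining episodes, at least $(H+1)\ell$ of them, give reward $1$ to action $3$ at every $x_h$.
\end{enumerate}
The rewards of the second phase are defined backwards from $h=H$. We check below that they lie in $[0,1]$.

\paragraph{Asymptotic regret of the adversary.} Fix $h$, and write $m=m_h$, $\eta=\eta_h$ and $p_t=\pi_t(\cdot|x_h)$. In the first phase, actions $1$ and $2$ have $Q$-value $m$, and the continuing actions share a $Q$-value in $[0,m-1]$. At its end, actions $1$ and $2$ are tied in cumulative $Q$-value, and they lead the others by an amount in $[\ell,H\ell]$.

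The two $Q$-vectors of a loop are $(m,0,\frac m2,\dots,\frac m2)$ and $(0,m,\frac m2,\dots,\frac m2)$. Every action gains $m$ in total, so each loop returns $p_t$ to where it started. Throughout this phase $p_t(1)+p_t(2)\ge1-Ae^{-\eta\ell}=1-o(1)$. In the first episode of a loop we have $p_t(1)=p_t(2)$, so $V_t(x_h)=m/2$. In the second we have $p_t(1)=e^{\eta m}p_t(2)$, so $V_t(x_h)=m/2-\lambda_h$, where
\[
\lambda_h=\frac m2\big(p_t(1)+p_t(2)\big)\tanh\frac{\eta m}{2}=(1-o(1))\frac{\eta m^2}{4}.
\]
The reward of a continuing action is therefore $\frac12$ or $\frac12+\lambda_{h+1}$, with $\lambda_{H+1}=0$. It lies in $[0,1]$ for large $T$. The extra $\lambda_{h+1}$ is the refund. By~\eqref{eq:identity}, the two terms $\delta_t$ of a loop sum to $\lambda_h$.

In the last phase, action $3$ beats every other action by at least $1$ per episode. It ends with a lead of at least $\ell$, so $p_{T+1}(3)=1-o(1)$. Now sum~\eqref{eq:identity} over $t$, and drop the terms $\delta_t\ge0$ of the first and last phases. The local regret at $x_h$ against action $3$ is at least
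\[
N\lambda_h+\frac{\ln(A\,p_{T+1}(3))}{\eta}=(1-o(1))\Big(\frac{\eta m^2T}{8}+\frac{\ln A}{\eta}\Big)\ge(1-o(1))\,m_h\sqrt{\frac{T\ln A}{2}}.
\]
The policy that always plays action $3$ visits every $x_h$, so by~\eqref{eq:pdl} these bounds add up. Their sum matches~\eqref{eq:upper}, and we have proved the following.

\begin{theorem}\label{thm:npg}
For fixed $H\ge1$ and $S,A\ge3$, as $T\to\infty$,
\[
R(\npg)=(1+o(1))\,\frac{H(H+1)}{2}\sqrt{\frac{T\ln A}{2}}.
\]
\end{theorem}

\subsection{General variations of NPG}
A different rule could recognize the continuing actions above, because their values lie midway between the other two. To handle all of $\adv$ we must disguise them. We use a form of Fano's inequality, together with the fact that a coin with probabilities $(1\pm\eps)/2$ has Kullback--Leibler divergence at most $\eps^2$ from a fair coin.

\begin{claim}\label{cl:fano}
Let $c$ be uniform on a set of size $K\ge2$, and let $X$ have law $\mu_c$ given $c$. Suppose some law $\mu$ satisfies $\mathrm{KL}(\mu_c\|\mu)\le\frac19\ln K$ for all $c$. Then a guess of $c$ based on $X$ and on independent randomness is correct with probability at most $3/4$.
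\end{claim}
\begin{proof}
Let $p$ be the probability of a correct guess. If $X$ were drawn from $\mu$ independently of $c$, this probability would be $1/K$. By data processing, the binary divergence satisfies $\mathrm{kl}(p,\frac1K)\le\frac19\ln K$. The left side is increasing in $p\ge\frac1K$. At $p=\frac34$ it exceeds $0.13$ for $K=2$, and it exceeds $\frac34\ln K-0.57$ for $K\ge3$. Both are larger than $\frac19\ln K$.
\end{proof}

\begin{theorem}\label{thm:adv}
Let $H\ge2$, $S\ge HA$ and $M=\min\{HT,\,H^2\sqrt{T\ln A}\}$. Then $M/864\le R(\adv)\le M$.
\end{theorem}
\begin{proof}
The upper bound follows from~\eqref{eq:upper} and the trivial bound $HT$. For the lower bound put
\[
n=\lfloor H/2\rfloor,\qquad B=H-n,\qquad b=B/12,\qquad \eps=\min\Big\{\frac1n,\ \frac13\sqrt{\frac{\ln A}{T}}\Big\}.
\]
Draw actions $c_1,\dots,c_n$ independently and uniformly. At the spine state $x_h$, $h\le n$, action $c_h$ leads to $x_{h+1}$, and every other action $a$ enters its own rail $(h,a)$. The state $x_{n+1}$ begins one more rail. This uses at most $HA$ states per layer. Rewards are paid only in the last $B$ layers, so in each episode we can give each rail any total in $[0,B]$.

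Fix an episode $t$. For $z\in\{\pm1\}^A$ let $\rho_h(z)=z(c_h)-\langle\pi_t(\cdot|x_h),z\rangle\in[-2,2]$. The adversary generates $z_{t,1},\dots,z_{t,n}\in\{\pm1\}^A$ with fresh coins as follows.
\begin{enumerate}[itemsep=1pt]
\item Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $\{\pm1\}^A$.
\item For $h=n,\dots,1$, choose a sign $\sigma_h$ so that the sum $\sum_{j\ge h}\sigma_j\rho_j(\xi_j)$ stays in $[-2,2]$. It suffices to make each new term oppose the sum so far.
\item Draw a uniform sign $\sigma_0$, and set $z_{t,h}=\sigma_0\sigma_h\xi_h$ for all $h$.
\item With probability $n\eps$, pick one $h\le n$ uniformly and overwrite $z_{t,h}(c_h)$ with $+1$.
\end{enumerate}
The last step changes one term by at most $2$, so $\big|\sum_{j\ge h}\rho_j(z_{t,j})\big|\le4$ for all $h$. Give the rail of $x_{n+1}$ the total $B/2$. Then, for $h=n,\dots,1$, give rail $(h,a)$ the total
\[
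V_t(x_{h+1})+b\big(z_{t,h}(a)-z_{t,h}(c_h)\big).
\]
With this choice $Q_t(x_h,\cdot)$ equals $bz_{t,h}$ plus a constant, and $V_t(x_h)=V_t(x_{h+1})-b\rho_h(z_{t,h})$. Every total is therefore within $4b+2b=B/2$ of $B/2$, so the rewards are legal.

Condition on $c_1,\dots,c_n$ and on the past. The sign $\sigma_0\sigma_h$ is uniform and independent of $\xi_h$, so $z_{t,h}$ is uniform before step 4. After step 4 its coordinates are independent, coordinate $c_h$ has mean $\eps$, and the others have mean $0$. Hence, given $c_h$, the vectors $z_{1,h},z_{2,h},\dots$ are i.i.d.\ with this law.

The advantages at $x_h$ do not depend on the additive constants. By induction, $\pi_t(\cdot|x_h)$ is a fixed function of $z_{1,h},\dots,z_{t-1,h}$. The law of these vectors has divergence at most $T\eps^2\le\frac19\ln A$ from the uniform law. Claim~\ref{cl:fano} gives $\E\,\pi_t(c_h|x_h)\le\frac34$, and so
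\[
\E\big[Q_t(x_h,c_h)-V_t(x_h)\big]=b\eps\,\E\big[1-\pi_t(c_h|x_h)\big]\ge\frac{b\eps}{4}.
\]
By~\eqref{eq:pdl}, the expected regret against the policy that follows the spine is at least $nb\eps T/4$. Since $n\ge H/3$ and $b\ge H/24$, this is at least $M/864$.
\end{proof}

\section{Downstream-dependent algorithms}\label{sec:down}
An algorithm in $\down$ can see which action stays on the spine, so we need a different MDP. We start with $A=2$ and call the actions $0$ and $1$. Let $H\ge6$ and $T\ge H^3$, and put
\begin{equation}\label{eq:param}
n=\lfloor H/6\rfloor,\qquad B=H-1-3n,\qquad N=\lfloor T/n\rfloor,\qquad \eps=\frac{1}{4\sqrt N},\qquad\Delta=\eps B.
\end{equation}
Then $n\ge H/12$, $B\ge H/3$ and $nN\ge T/2$. Also $N\ge H^2$, so $\Delta\le1$.

\paragraph{Structure of the MDP.} Draw independent uniform bits $g_1,\dots,g_n$. The action at the start state selects a \emph{lane}, $0$ or $1$. Then come $n$ \emph{stages} of three layers each. The last $B$ layers form two rails, one for each lane. Stage $k$ is built as follows.
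\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Its first layer has one state per lane. From lane $i$, both actions lead to the state $(i,g_k)$ of the second layer.
\item Its second layer has four states $(i,g)\in\{0,1\}^2$. From $(i,g)$, both actions lead to the \emph{fork} if $i=g$, and to \emph{bypass $i$} otherwise.
\item Its third layer consists of the fork and the two bypasses. Bypass $i$ leads to lane $i$. At the fork, action $a$ leads to lane $a$.
\end{enumerate}
In words, a trajectory in lane $g_k$ gets a chance to change lanes, and a trajectory in the other lane does not. The bit $g_k$ appears only in a kernel that precedes the fork, so the policy at the fork cannot read it from the MDP.

For $i\in\{0,1\}$, let $\pi^i$ be the policy that selects lane $i$ and plays $g_k$ at the fork of every stage $k$. It stays in lane $i$ to the end.

\paragraph{Structure of the adversary.} Split the first $nN$ episodes into $n$ blocks of length $N$, labelled $n,n-1,\dots,1$ in this order. Any remaining episodes have zero rewards. Consider an episode $t$ of block $k$, and let $p_t$ be the learner's distribution at the fork of stage $k$. The rewards have three parts.
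\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{Loop.} Toss a fresh coin $\omega_t\in\{0,1\}$ that equals $g_k$ with probability $(1+\eps)/2$. Give reward $1$ at every state of rail $\omega_t$.
\item \textbf{Straight lines.} In the third layer of every stage $k'>k$, give reward $1$ at both bypasses and to action $g_{k'}$ at the fork.
\item \textbf{Refund.} In the second layer of stage $k$, give state $(i,g)$ the reward $\Delta$ if $i\ne g$, and $\Delta(1-p_t(g))$ if $i=g$.
\end{enumerate}
The refund is defined at all four states, reachable or not, by a formula that does not involve $g_k$.

\paragraph{Regret in one episode.} Condition on $g_1,\dots,g_n$ and on the earlier episodes, and average over $\omega_t$. Rail $j$ has mean total $B(1-\eps)/2+\Delta\one[j=g_k]$. Put $C=(n-k)+B(1-\eps)/2$.

Consider a trajectory that leaves stage $k$ in lane $j$. If it plays $g_{k'}$ at every later fork it meets, then it stays in lane $j$, and its mean remaining reward is $C+\Delta\one[j=g_k]$. Otherwise it forfeits at least one straight-line reward, and its mean remaining reward is at most $C-1+\Delta\le C$. In both cases it gets at most $C+\Delta\one[j=g_k]$.

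If the learner enters stage $k$ in lane $1-g_k$, it receives the refund $\Delta$ and stays in that lane. If it enters in lane $g_k$, it receives $\Delta(1-p_t(g_k))$ and leaves in lane $g_k$ with probability $p_t(g_k)$. So the learner's mean value is at most $C+\Delta$, whatever it does in the earlier stages.

The policy $\pi^i$ has mean value $C+\Delta$ if $i\ne g_k$, and $C+\Delta+\Delta(1-p_t(g_k))$ if $i=g_k$. Removing the conditioning,
\begin{equation}\label{eq:episode}
\E\Big[\tfrac12\big(V_t^{\pi^0}(s_1)+V_t^{\pi^1}(s_1)\big)-V_t(s_1)\Big]\ge\frac\Delta2\,\E\big[1-p_t(g_k)\big].
\end{equation}

\paragraph{What the fork knows.} We claim that $p_t$ is a function of $g_{k+1},\dots,g_n$ and $\omega_1,\dots,\omega_{t-1}$. By downstream dependence, the policy at the fork of any stage $k'\ge k$ is a function of $g_{k'+1},\dots,g_n$ and of the past rewards. The rewards of an episode $u$ in block $k'\ge k$ are a function of $\omega_u$, of $g_{k'+1},\dots,g_n$, and of the current policy at the fork of stage $k'$. All episodes up to $t$ lie in such blocks, so the claim follows by induction on the episode.

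The bits $g_{k+1},\dots,g_n$ and the coins of earlier blocks are jointly independent of $g_k$ and the coins of block $k$. Thus $p_t$ is a randomized guess of $g_k$ from at most $N$ biased coins. Their divergence from fair coins is at most $N\eps^2=\frac1{16}<\frac19\ln2$. Claim~\ref{cl:fano} gives $\E\,p_t(g_k)\le\frac34$.

So the right side of~\eqref{eq:episode} is at least $\Delta/8$. The best policy in hindsight earns at least the average of $\pi^0$ and $\pi^1$. The expected regret is therefore at least
\begin{equation}\label{eq:total}
\frac{nN\Delta}{8}=\frac{B\sqrt{n\cdot nN}}{32}\ge\frac{H}{96}\sqrt{\frac{HT}{24}}\ge\frac{H^{3/2}\sqrt T}{471}.
\end{equation}

\begin{claim}\label{cl:two}
Let $A=2$, $S\ge4$, $H\ge6$ and $T\ge H^3$. Then $R(\down)\ge H^{3/2}\sqrt T/471$.
\end{claim}

For $S=4$ and $A=2$ we have $R(\univ)=O(H\sqrt T)$. The gap of $\sqrt H$ is already present at $T=H^3$, so no logarithmic factors can absorb it. A product of $\lfloor\log_2A\rfloor$ copies of the construction gives the right dependence on $A$.

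\begin{theorem}\label{thm:down}
Let $H\ge6$, $S\ge A^2$ and $T\ge H^3\log_2A$. Then
\[
\tfrac1{500}\,H^{3/2}\sqrt{T\ln A}\le R(\down)\le R(\loc)\le2H^{3/2}\sqrt{T\ln A}.
\]
The lower bound is attained on MDPs with deterministic transitions.
\end{theorem}
The lower bound is proved in Appendix~\ref{app:general} and the upper bound in Appendix~\ref{app:prod}.

\begin{remark}\label{rem:rewards}
Claim~\ref{cl:two} also holds if the policy in layer $h$ may depend on all kernels, but only on the past rewards of layers $h,\dots,H$. In the first layer of each stage $k$, let action $g$ lead from lane $i$ to $(i,g)$, and give action $g_k$ reward $1$ throughout all blocks. The MDP no longer depends on the bits. The policies $\pi^i$ take these rewarded actions. A trajectory that declines any of them loses at least $1$ and gains at most $\Delta\le1$, so~\eqref{eq:episode} still holds. The fork of stage $k$ sees the new rewards only in later stages, so its information is unchanged.
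\end{remark}

\subsection{Private randomness}\label{sec:random}
The adversaries of Theorems~\ref{thm:adv} and~\ref{thm:down} use only the current policy $\pi_t$. By conditioning on the random seed, both lower bounds extend to randomized algorithms if the adversary sees $\pi_t$ before choosing $r_t$.

Hidden randomness is a different matter. It gives no benefit in $\univ$, because a random policy can be replaced by the policy with the same mean occupancy measure. That replacement uses the earlier kernels, so it is not available in $\down$. The next theorem, proved in Appendix~\ref{app:random}, shows that the difference is real.

\begin{theorem}\label{thm:random}
There is a randomized algorithm whose policy in layer $h$ depends only on its random seed and on the kernels and past rewards of layers $h,\dots,H$, with the following guarantee. On every MDP with deterministic transitions and every fixed reward sequence, its expected regret is at most
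\[
4H\log_2(2H)\sqrt{T\,(1+\ln(SA))}.
\]
\end{theorem}

\appendix
\section{Downstream-dependent algorithms}
\subsection{The lower bound of Theorem~\ref{thm:down} for any number of actions}\label{app:general}
Let $d=\lfloor\log_2A\rfloor$, and note that $d\ge0.9\ln A$. Use the parameters~\eqref{eq:param}, but with $N=\lfloor T/(nd)\rfloor$. Again $N\ge H^2$ and $\Delta\le1$, and now $ndN\ge T/2$.

\paragraph{The MDP.} Lanes, rails and actions are indexed by $\{0,1\}^d$, and any surplus actions are copies of the zero action. The vectors $g_1,\dots,g_n\in\{0,1\}^d$ are independent and uniform. In stage $k$, lane $x$ leads to the state $(x,g_k)$. Each state $(x,g)$ leads to the pattern $w(x,g)\in\{0,1,*\}^d$ whose $j$th coordinate is $*$ if $x_j=g_j$, and $x_j$ otherwise. At pattern $w$, action $y$ leads to the lane obtained by filling the stars of $w$ with the corresponding coordinates of $y$. Every layer has at most $4^d\le A^2$ states. Let $\pi^x$ be the policy that selects lane $x$ and plays $g_k$ throughout stage $k$. It stays in lane $x$.

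\paragraph{The adversary.} There are $nd$ blocks of length $N$, labelled $(k,j)$ with $j\le d$, and arranged in decreasing order of $k$. In episode $t$ of block $(k,j)$, let $p_t(\cdot|w)$ be the law of the $j$th coordinate of the learner's action at pattern $w$ of stage $k$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Toss $\omega_t$, equal to $g_{k,j}$ with probability $(1+\eps)/2$. Give reward $1$ along every rail $x$ with $x_j=\omega_t$.
\item In the third layer of each stage $k'>k$, give the pair $(w,y)$ reward $1$, unless $w_j=*$ and $y_j\ne g_{k',j}$.
\item In stage $k$, give state $(x,g)$ the reward $\Delta$ if $x_j\ne g_j$, and $\Delta\big(1-p_t(g_j|w(x,g))\big)$ otherwise.
\end{enumerate}

\paragraph{The regret.} A trajectory that changes coordinate $j$ of its lane after stage $k$ forfeits a reward of $1$. As in Section~\ref{sec:down}, a trajectory leaving stage $k$ in lane $x$ thus has mean remaining reward at most $C+\Delta\one[x_j=g_{k,j}]$, with equality for $\pi^x$. Hence the learner's mean value is at most $C+\Delta$, while that of $\pi^x$ is
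\[
C+\Delta+\one[x_j=g_{k,j}]\cdot\Delta\big(1-p_t(g_{k,j}\,|\,w(x,g_k))\big).
\]
Draw $x$ uniformly and independently of everything else. The event $x_j=g_{k,j}$ has probability $\frac12$, and it is independent of the vectors $g_1,\dots,g_n$, the coins, and the other coordinates of $x$. On this event, $w(x,g_k)$ is determined by the coordinates of $x$ and $g_k$ other than $j$.

By the induction of Section~\ref{sec:down}, the table $p_t(\cdot|\cdot)$ is a function of $g_{k+1},\dots,g_n$ and $\omega_1,\dots,\omega_{t-1}$. So on the event above, $p_t(\cdot|w(x,g_k))$ is a guess of $g_{k,j}$ based on the coins of the current block and on independent randomness. By Claim~\ref{cl:fano}, each episode contributes at least $\Delta/8$ to the expected regret against $\pi^x$. As in~\eqref{eq:total}, the total is at least
\[
\frac{ndN\Delta}{8}\ge\frac{H^{3/2}\sqrt{dT}}{471}\ge\frac{H^{3/2}\sqrt{T\ln A}}{500}.
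\]

\subsection{The upper bound of Theorem~\ref{thm:down}}\label{app:prod}
The order $H^{3/2}$ is already attained in~\cite{SCM}. We include a short proof to show that a rule in $\loc$ suffices. Start from the uniform policy and update by
\[
\pi_{t+1}(a|s)=\pi_t(a|s)\,\frac{1+\eta Q_t(s,a)}{1+\eta V_t(s)}.
\]
Let $f(v)=\ln(1+\eta v)$. Since $\pi_{T+1}(a|s)\le1$, every pair $(s,a)$ satisfies
\begin{equation}\label{eq:prod}
\sum_t\big(f(Q_t(s,a))-f(V_t(s))\big)\le\ln A.
\end{equation}
The function $f$ is concave, and $f'\ge\eta/(1+\eta H)$ on $[0,H]$. Therefore
\[
f(Q_t(s,a))\ge\frac{\eta\,r_t(s,a)}{1+\eta H}+\E_{s'}f(V_t(s')).
\]
Along the trajectory of any policy $\pi$ the terms $f(V_t(\cdot))$ telescope, which gives
\[
\sum_{h}\E_\pi\big[f(Q_t(s_h,a_h))-f(V_t(s_h))\big]\ge\frac{\eta V^\pi_t(s_1)}{1+\eta H}-f(V_t(s_1))\ge\eta\big(V_t^\pi(s_1)-V_t(s_1)\big)-\eta^2H^2.
\]
Summing over $t$ and using~\eqref{eq:prod}, the regret is at most $\frac{H\ln A}{\eta}+\eta H^2T$. For $\eta=\sqrt{\ln A/(HT)}$ this equals $2H^{3/2}\sqrt{T\ln A}$.

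\section{Proof of Theorem~\ref{thm:random}}\label{app:random}
Let $w_h$ be the largest power of two dividing $h$, and let $W=\sum_{h\le H}w_h$. Each power of two contributes at most $H$ to this sum, so $W\le H\log_2(2H)$. For every pair $e=(s,a)$ in layer $h$, draw an independent exponential variable $Z(e)$ with mean $w_h/\eta$. In episode $t$, play the optimal policy for the rewards $F_t=Z+\sum_{u<t}r_u$, computed by backward induction. This has the required dependence.

With deterministic transitions, this policy follows the path $x_t$ of state-action pairs that maximizes $F_t$. The path is unique almost surely. We write $F(x)$ for the sum of a function $F$ over the pairs of a path $x$. Induction on $T$ gives $Z(x_1)+\sum_{t\le T}r_t(x_{t+1})\ge F_{T+1}(x)$ for every path $x$. Since $Z\ge0$, the regret is at most
\[
Z(x_1)+\sum_t\big(r_t(x_{t+1})-r_t(x_t)\big).
\]
Bounding $Z$ by its maximum in each layer gives $\E Z(x_1)\le W(1+\ln(SA))/\eta$. The $t$th term of the sum is at most the number $D_t$ of layers in which $x_t$ and $x_{t+1}$ use different pairs. We show that $\E D_t\le4\eta W$.

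Split these layers into maximal intervals, and let $I$ be one of them. The two paths enter $I$ at the same state. They also leave it at the same state, unless $I$ ends at layer $H$. So exchanging their segments on $I$ produces two valid paths. By the optimality of $x_{t+1}$, its segment is at least as good as that of $x_t$ under $F_t+r_t$. Under $F_t$ it is thus worse by at most $|I|$.

Choose $h\in I$ with the largest $w_h$. Any $2w_h$ consecutive integers contain a multiple of $2w_h$, so $|I|<2w_h$. It follows that this event $\mathcal E_h$ occurs: some path that differs from $x_t$ in layer $h$ has $F_t$-value at least $F_t(x_t)-2w_h$. Consequently
\[
D_t\le\sum_h2w_h\one[\mathcal E_h].
\]

To bound $\Pr[\mathcal E_h]$, condition on the noise outside layer $h$. The best $F_t$-value of a path through a reachable pair $e$ of layer $h$ is $v_e+Z(e)$, where $v_e$ is now a constant. The event $\mathcal E_h$ says that the largest of these numbers leads by at most $2w_h$. For every real $\theta$,
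\[
\Pr[Z(e)>\theta+2w_h]\ge e^{-2\eta}\Pr[Z(e)>\theta].
\]
So the probability that $e$ leads by more than $2w_h$ is at least $e^{-2\eta}$ times the probability that it leads. Summing over $e$ gives $\Pr[\mathcal E_h]\le1-e^{-2\eta}\le2\eta$, and hence $\E D_t\le4\eta W$.

The expected regret is therefore at most $W\big(\frac{1+\ln(SA)}{\eta}+4\eta T\big)$. Taking $\eta=\frac12\sqrt{(1+\ln(SA))/T}$ proves the theorem. \qed

\end{document}
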